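\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{tcolorbox}
\usepackage{hyperref}
\tcbset{rounded corners, colback=white, boxrule=1.2pt, arc=5pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\SD}{\mathtt{S}}
\newcommand{\Split}{\mathsf{SplitVote}}
\newcommand{\Decode}{\mathsf{Decode}}
\newcommand{\optobl}{\mathsf{opt}^{\operatorname{obl}}}
\newcommand{\optcom}{\mathsf{opt}^{\operatorname{com}}}
\newcommand{\optadap}{\mathsf{opt}^{\operatorname{adap}}}
\newcommand{\optdet}{\mathsf{opt}^{\operatorname{det}}}

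\begin{document}
\title{Bandit Multiclass Classification with Binding Labels:\\ The Prices of Adaptivity and Determinism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online classification with $k$ labels and bandit feedback, how much does an adversary gain from adaptivity if it can never revise a label? How much does a learner gain from randomness? Filmus, Hanneke, Mehalel and Moran ['24] separated adaptive from oblivious adversaries by a factor of $\Omega(k)$, using an adversary that may rewrite past labels as long as its feedback remains consistent. Their separation disappears when labels are binding.

We construct a separation that survives. There is a concept class for which an adversary that fixes the target in advance, scans the domain in order, and only decides which instances to skip, forces $\Omega(k^2)$ mistakes. If the skips are also fixed in advance, then $O(k\log^2 k)$ mistakes suffice. We show that with binding labels the gap is $O(k/\log k)$ for every pattern class. Thus the example is optimal up to one logarithmic factor, and the factor $\Omega(k)$ cannot be recovered.

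We also prove that for every pattern class, the optimal randomized mistake bound is at least $1/(13k)$ times the deterministic one, even against an oblivious adversary. The worst-case price of determinism is therefore $\Theta(k)$, which answers an open question of Filmus et al.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In online classification with bandit feedback, a learner repeatedly predicts one of $k$ labels and is told only whether it was right. Filmus, Hanneke, Mehalel and Moran \cite{FHMM} studied how the optimal mistake bound in this game depends on the \emph{adaptivity} of the adversary and on the \emph{randomness} of the learner. For each of the two they gave an example in which it changes the mistake bound by a factor of $\Omega(k)$. We ask how far these two separations can be strengthened: the first to a weaker adversary, and the second to a larger factor.

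\subsection{Main questions and results}

As in \cite{FHMM}, the legal inputs form a \emph{pattern class} $\cP$, which is a set of finite sequences of labeled examples that is closed under taking subsequences. The sequences consistent with a concept class are the basic example. We write $\optobl(\cP)$ and $\optadap(\cP)$ for the optimal expected number of mistakes against the oblivious and adaptive adversaries of \cite{FHMM}, and $\optdet(\cP)$ for the optimal mistake bound of deterministic learners. The feedback is always bandit feedback, and $O,\Omega,\Theta$ hide only universal constants.

\subsubsection{Adaptivity}

The adaptive adversary of \cite{FHMM} has two advantages over an oblivious one. It reacts to the learner's predictions, and it is only required to be \emph{weakly realizable}: its feedback has to agree with some sequence in $\cP$, and that sequence may be chosen in hindsight. The stricter requirement that the actual labels form a sequence in $\cP$ is called \emph{strong realizability} in \cite[Remark~2.1]{FHMM}. It corresponds to the usual convention for adversarial bandits \cite{ACFS}, where the outcome of a round is set before the learner acts and is never changed.

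We call an adaptive and strongly realizable adversary \emph{committed}, and denote the optimal mistake bound against such adversaries by $\optcom(\cP)$. Then
\begin{equation}\label{eq:chain}
\optobl(\cP)\le\optcom(\cP)\le\optadap(\cP)\le\optdet(\cP).
\end{equation}
The class in \cite[Theorem~6.1]{FHMM} has $\optobl=O(k)$ and $\optadap=\Omega(k^2)$. However, it also has $\optcom=O(k)$ (Proposition~\ref{prop:warmup}), so the whole gap comes from the freedom to revise labels. This leaves the following question.

\begin{tcolorbox}
\begin{center}
Does adaptivity help an adversary whose labels are binding?
\end{center}
\end{tcolorbox}

We show that it helps almost as much as before. For a concept class $\cH$ over a linearly ordered domain, let $\cP_{<}(\cH)$ consist of the sequences consistent with $\cH$ whose instances are strictly increasing. Let $\cP_{\neq}(\cH)\supseteq\cP_<(\cH)$ consist of those whose instances are distinct. Both are pattern classes.

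\begin{theorem}[Oblivious vs.\ Committed: a separation]\label{thm:intro-example}
For every $k\ge16$ there is a concept class $\cH$ with $k$ labels, over a finite ordered domain, such that
\[
\optcom(\cP_<(\cH))=\Omega(k^2),\qquad \optobl(\cP_<(\cH))=O(k\log^2k),\qquad \optobl(\cP_{\neq}(\cH))=O(k\log^3k).
\]
The adversary in the lower bound fixes the target concept before the game, and uses adaptivity only to skip instances.
\end{theorem}

The first two bounds give a ratio of $\Omega(k/\log^2k)$. The third shows that a nearly quadratic gap already appears in ordinary realizable learning of a concept class, with the single extra rule that no instance is repeated. We prove the theorem in Section~\ref{sec:adaptivity}.

In the other direction, \cite[Theorem~5.1]{FHMM} implies $\optadap(\cP)\le 6k\cdot\optobl(\cP)$, and the order $k$ is attained under weak realizability. A committed adversary never attains it.

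\begin{theorem}[Oblivious vs.\ Committed: a limit on separations]\label{thm:intro-limit}
Every pattern class $\cP$ with $k\ge2$ labels satisfies
\[
\optcom(\cP)\le \frac{75\,k}{\ln k}\cdot\optobl(\cP).
\]
\end{theorem}

The proof is in Section~\ref{sec:commitment}. A factor of $\log k$ remains between Theorems~\ref{thm:intro-example} and~\ref{thm:intro-limit}, and we do not close it.

\subsubsection{Randomness}

By \cite[Theorem~1.4]{FHMM}, the ratio $\optdet/\optobl$ is always $O(k\log k)$, and there are concept classes for which even $\optdet/\optadap$ is $\Omega(k)$. Finding the right order is posed there as an open question.

\begin{tcolorbox}
\begin{center}
Can randomness save the learner more than a factor of order $k$?
\end{center}
\end{tcolorbox}

It cannot, by the following lower bound on randomized learners, which we prove in Section~\ref{sec:randomness}.

\begin{theorem}[Randomized vs.\ Deterministic]\label{thm:intro-det}
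Every pattern class $\cP$ with $k\ge2$ labels satisfies
\[
\optobl(\cP)\ge\frac{\optdet(\cP)}{13\,k}.
\]
\end{theorem}

Hence each of the three steps in \eqref{eq:chain} can cost a factor of $\tilde\Omega(k)$, while the three together cost at most $13k$. Table~\ref{tab:summary} collects the bounds.

For a concept class, we may rename the labels at each instance and discard unused ones, so that some instance takes all $k$ labels. Then $\optobl(\cH)\ge(k-1)/2$ by \cite[Claim~2]{DH}, and Theorem~\ref{thm:intro-det} gives the following.

\begin{corollary}\label{cor:sqrt}
Every concept class $\cH$ satisfies $\optdet(\cH)\le 26\,\optobl(\cH)^2+13\,\optobl(\cH)$.
\end{corollary}

This removes the logarithmic factor from the square-root bound of \cite[Section~7]{FHMM}, and shows that the quadratic separation given there is optimal up to a constant.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
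\begin{tabular}{|c|c|c|}
\hline
Ratio & Implied by \cite{FHMM} & This work\\
\hline
$\optcom/\optobl$ & $O(k)$ & $\Omega(k/\log^2k)$ and $O(k/\log k)$\\
$\optadap/\optcom$ & $O(k)$ & $\Theta(k)$\\
$\optdet/\optadap$ and $\optdet/\optobl$ & $\Omega(k)$ and $O(k\log k)$ & $\Theta(k)$\\
\hline
\end{tabular}
\caption{Worst-case ratios over pattern classes with $k$ labels. The lower bounds in the last two rows use classes from \cite{FHMM}, in the second row through Proposition~\ref{prop:warmup}.}
\label{tab:summary}
\end{table}

\subsection{Technical overview}

\subsubsection{Proof idea of Theorem~\ref{thm:intro-example}}

The domain consists of $q\approx k$ blocks of $q$ instances. Each block has a secret \emph{key} in $[q]$, and a label consists of the key of the block and one extra bit. It takes about $q$ rounds to guess a key. A committed adversary leaves the block as soon as this happens, and so it collects $\Omega(q)$ mistakes in every block.

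An oblivious adversary does not know when the key was guessed. If it stays in the block, the learner reads one extra bit per round. These bits encode the keys of nearby blocks, which lets the learner read the bits of those blocks as well. A single lucky guess can thus start a chain reaction. The difficulty is that the adversary knows the target and may delete any instances it likes. It has three ways to interfere.
\begin{enumerate}
\item It may delete almost all of the bits. We therefore use codes that are list-decodable from erasures. A short list of candidates is nearly as good as the key, since the learner can try them.
\item It may jump past the blocks whose keys have been decoded. We therefore use one code for each distance scale $2^j$. The more the learner has read, the longer the jump has to be, and all jumps together have length at most $q$.
\item It may delete exactly the bits of one scale. We therefore let the key of the block determine which instance serves which scale. A set of instances that neglects a scale is then a strong hint about the key.
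\end{enumerate}

\subsubsection{Proof idea of Theorems~\ref{thm:intro-limit} and~\ref{thm:intro-det}}

The $O(k\log k)$ bound comes from a reduction of \cite{AL}. It runs weighted copies of a full-information learner, and splits an erring copy into one child for each possible label. The logarithm is the cost of this $k$-way split.

We use a parameter $\SD(\cP)$, the \emph{split dimension}, for which two children are enough. This gives $\optdet=O(k\,\SD)$, while a counting argument gives $\optobl=\Omega(\SD)$. Against a committed adversary the learner can do better when the votes of the copies are scattered. A uniformly random prediction is then right with probability exactly $1/k$, and being right raises the relative weight of the correct copies by a factor of order $\sqrt k$. The progress per round improves from about $1/k$ to about $(\log k)/k$.

\subsection{Related work}

\subsubsection{Adaptivity}
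Adaptive adversaries in bandit problems are usually studied through regret \cite{ACFS} or policy regret \cite{ADT,CDS}. For bandits with expert advice, the tight regret lower bound of \cite{CIM} uses an adaptive adversary, and its authors conjecture that an oblivious one suffices. In a different feedback model with infinitely many labels, \cite{SFLT} separates oblivious adversaries from adversaries that may choose the ground truth after the predictions are drawn, a power similar to weak realizability. We know of no earlier super-constant gap between $\optobl$ and $\optcom$.

\subsubsection{Randomness}
The quantity $\optdet(\cH)$ is the Bandit Littlestone dimension of \cite{DSBS}. It is at most $O(k\log k)$ times the full-information mistake bound \cite{AL}, and in that comparison the logarithm is necessary \cite{Long,Geneson}. The comparison with randomized bandit learners was raised in \cite{DH}, and the best previous bounds that we know of are those of \cite{FHMM}.

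\subsubsection{Techniques}
The split dimension is a version for pattern classes of the $\Psi$-Littlestone dimension of \cite{BGS}, with $\Psi$ the family of all maps $\cY\to\{0,1\}$; that notion is the online analogue of the $\Psi$-dimension of \cite{BCHL}. Lemma~\ref{lem:three} adapts the classical proof that intersecting hypergraphs are $3$-colorable \cite{EL}. Weighted voting among cloned learners is due to \cite{AL}, building on \cite{LW}. Lemmas~\ref{lem:code} and~\ref{lem:selector} are standard probabilistic constructions of erasure list-decodable codes \cite{Guruswami} and samplers \cite{Zuckerman}. Sharing the bits among scales resembles priority encoding transmission \cite{ABELS}, and the covering step in Lemma~\ref{lem:increasing} is the one in Riesz's rising sun lemma.

\section{Preliminaries}\label{sec:prelim}

Let $\cX$ be a domain and $\cY$ a set of $k\ge2$ labels, and write $[q]=\{1,\dots,q\}$. A \emph{pattern} is a finite sequence of examples $(x,y)\in\cX\times\cY$, and $\circ$ denotes concatenation. A \emph{pattern class} is a non-empty set of patterns closed under taking subsequences. In particular, it contains the empty pattern. A concept class $\cH\subseteq\cY^{\cX}$ is identified with the class of all patterns $(x_t,h(x_t))_{t\le T}$ with $h\in\cH$.

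In round $t$ the learner receives $x_t$, draws a prediction $\hat y_t$ from a distribution determined by what it has seen, and is told whether $\hat y_t$ is correct. We call a correct prediction a \emph{hit}. The adversary knows the learner's algorithm, may stop at any time, and is of one of three types.
\begin{enumerate}[(i)]
\item An \emph{oblivious} adversary chooses a pattern in $\cP$ before the game.
\item A \emph{committed} adversary chooses $(x_t,y_t)$ after seeing $\hat y_1,\dots,\hat y_{t-1}$ and before $\hat y_t$ is drawn. The pattern $(x_1,y_1),\dots,(x_t,y_t)$ must always belong to $\cP$.
\item An \emph{adaptive} adversary, in the sense of \cite{FHMM}, has the same timing. It is only required that some pattern in $\cP$ agrees with the instances and feedback of the first $t-1$ rounds and continues with $(x_t,y_t)$.
\end{enumerate}
The quantities $\optobl(\cP)$, $\optcom(\cP)$ and $\optadap(\cP)$ are the infimum over learners of the supremum, over adversaries of the respective type, of the expected number of mistakes. Against a deterministic learner the three types are equivalent, since a pattern that explains the feedback reproduces the play. The resulting value is $\optdet(\cP)$, and \eqref{eq:chain} follows.

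In our lower bounds the adversary draws its strategy from a finite set, and we bound the average number of mistakes of every deterministic learner. By averaging over the learner's random choices, the same bound then holds for randomized learners.

\section{The role of adaptivity}\label{sec:adaptivity}

This section proves the following explicit form of Theorem~\ref{thm:intro-example}.

\begin{theorem}\label{thm:example}
Let $s\ge3$ and $q=2^s$. There is a concept class $\cH$ with $2q$ labels, over an ordered domain of size $q^2$, such that:
\begin{enumerate}
\item\label{itm:com} $\optcom(\cP_<(\cH))\ge q^2/8$, by an adversary that fixes the target in advance.
\item\label{itm:inc} $\optobl(\cP_<(\cH))\le 450\,qs^2$.
\item\label{itm:dist} $\optobl(\cP_{\neq}(\cH))\le 270\,qs^3$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro-example} follows by taking the largest $q=2^s$ with $2q\le k$. The remaining $k-2q$ labels are never correct, and none of the proofs is affected by their presence.

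\subsection{Warm-up: the known separation needs weak realizability}

Let $\cP_k$ be the class of patterns in which all labels are equal, apart from at most $k$ exceptions. It is shown in \cite[Section~6]{FHMM} that $\optobl(\cP_k)=O(k)$ and $\optadap(\cP_k)=\Omega(k^2)$. A simplified form of the learner used there also handles committed adversaries.

\begin{proposition}\label{prop:warmup}
$\optcom(\cP_k)\le5k+2$.
\end{proposition}

\begin{proof}
The learner predicts arbitrarily for $2k+1$ rounds. By then the common label $y^\star$ is determined, as the majority of the labels chosen so far. Next, the learner \emph{explores} by predicting uniformly at random until a hit. It then adopts the label of the hit, repeats it until it has failed $k+1$ times, and returns to exploring.

At most $k$ rounds have a label other than $y^\star$, and each leads to the adoption of a wrong label with probability at most $1/k$. So wrongly adopted labels cost at most $k+1$ mistakes in expectation. Once adopted, $y^\star$ is never dropped, so the expected number of exploration rounds labeled $y^\star$ is at most $k$. Every other mistake after the first $2k+1$ rounds occurs in one of the at most $k$ exceptional rounds.
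\end{proof}

\subsection{The class}

Fix $s\ge 3$, and set
\[
q=2^s,\qquad \ell=5s,\qquad n=40s^2.
\]
The domain is $\cX=[q]\times[q]$, ordered lexicographically, and the label set is $\cY=[q]\times\{0,1\}$. The set $\{i\}\times[q]$ is \emph{block $i$}.

For $0\le j\le s$, partition $[q]$ into consecutive intervals of length $2^j$, called \emph{$j$-intervals}. Let $I_j(i)$ be the $j$-interval containing $i$. For a $j$-interval $I$ with $j<s$, let $N(I)$ be the union of the one or two $j$-intervals adjacent to $I$. We need two auxiliary objects, whose existence is proved in Section~\ref{sec:technical}.

\begin{lemma}[Codes]\label{lem:code}
For every $j<s$ and every $j$-interval $I$ there is a map $C_I\colon[q]^{N(I)}\to\{0,1\}^{I\times[q]}$ with the following property. If $A\subseteq I\times[q]$ and $|A|\ge4s2^j$, then for every $v\in\{0,1\}^A$, at most $\ell$ messages $m$ satisfy $C_I(m)|_A=v$.
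\end{lemma}

\begin{lemma}[Scale selector]\label{lem:selector}
There is a map $\sigma\colon[q]\times[q]\to\{0,\dots,s-1\}$ such that for every $U\subseteq[q]$ of size $n$, the set
\[
K(U)=\bigl\{w\in[q] : \text{for some $j\in\{0,\dots,s-1\}$, fewer than $4s$ elements $u\in U$ have $\sigma(w,u)=j$}\bigr\}
\]
has at most $n$ elements.
\end{lemma}

For a vector of \emph{keys} $z\in[q]^q$, define
\[
h_z(i,u)=\Bigl(z_i,\ C_I\bigl(z|_{N(I)}\bigr)(i,u)\Bigr),\qquad\text{where } I=I_{\sigma(z_i,u)}(i).
\]
That is, the key $z_i$ assigns a scale to the instance, and the extra bit is a code bit of the neighboring keys at that scale. The class is $\cH=\{h_z:z\in[q]^q\}$.

\subsection{A committed adversary}

\begin{lemma}\label{lem:committed}
$\optcom(\cP_<(\cH))\ge q^2/8$.
\end{lemma}

\begin{proof}
The adversary draws $z$ uniformly and labels by $h_z$. For $i=1,\dots,q$, it presents $(i,1),(i,2),\dots$ until the learner hits or the block is exhausted, and then moves to the next block.

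Fix a deterministic learner. Let $M_i\in\{0,\dots,q\}$ be its number of mistakes in block $i$, and let $M=\sum_iM_i$. Put $e_i=M_i$ if $M_i<q$, and $e_i=q-1+z_i$ if $M_i=q$. In both cases $0\le e_i\le2M_i$.

The map $z\mapsto(e_1,\dots,e_q)$ is injective. Indeed, the $e_i$ determine the $M_i$, hence all instances and feedback, and hence all predictions. If $M_i<q$ then $z_i$ is the first coordinate of the last prediction in block $i$, and otherwise $z_i=e_i-q+1$. With $\rho=1-2/q$, Jensen's inequality and injectivity give
\[
\rho^{2\Ex[M]}\le\Ex\bigl[\rho^{e_1+\dots+e_q}\bigr]\le q^{-q}\Bigl(\sum_{a\ge0}\rho^a\Bigr)^q=2^{-q}.
\]
Since $\ln(1/\rho)\le2/(q-2)$ and $q\ge8$, we get $\Ex[M]\ge q(q-2)(\ln2)/4\ge q^2/8$.
\end{proof}

\subsection{A learner for oblivious adversaries}

From now on the instances are distinct, so there are at most $q^2$ rounds. A round is \emph{informed} if an earlier round in the same block was a hit, and \emph{blind} otherwise. We divide the rounds of each block, in order of appearance, into \emph{chunks} of $n$ rounds; the last chunk of a block may be incomplete. For a complete chunk $\gamma$, let $K(\gamma)=K(U)$, where $U$ is the set of second coordinates of its instances. The learner is given in Figure~\ref{fig:decode}.

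\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}$\Decode$\end{center}
\textbf{Maintain:} the set $V\subseteq[q]^q$ of all $z$ such that $h_z$ agrees with the feedback so far. Write $V_i=\{z_i:z\in V\}$.

\medskip
\textbf{On instance $x=(i,u)$:}
\begin{enumerate}
\item If the round is informed, predict the most common value of $h_z(x)$ over $z\in V$.
\item If the round is blind, use one of the following rules, each with probability $1/2$.
\begin{enumerate}[(a)]
\item Predict uniformly from $V_i\times\{0,1\}$.
\item Predict uniformly from $K(\gamma)\times\{0,1\}$, where $\gamma$ is the chunk of block $i$ preceding the current one. If there is no such chunk, or $K(\gamma)=\emptyset$, use rule (a).
\end{enumerate}
\end{enumerate}
\end{tcolorbox}
\caption{The learner used for both $\cP_<(\cH)$ and $\cP_{\neq}(\cH)$.}
\label{fig:decode}
\end{figure}

Fix a target $h_{z^\star}$ and a sequence of distinct instances. A complete chunk $\gamma$ of block $i$ is \emph{skewed} if $z^\star_i\in K(\gamma)$. A chunk is \emph{useful} if it is complete, not skewed, and not the first of its block. A round is useful if its chunk is. Since the adversary is oblivious, these notions do not depend on the learner's random choices.

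Two further notions do depend on the run. A chunk has been \emph{read} if all its rounds have been played and were informed. Block $i$ is \emph{narrow} when $|V_i|\le\ell$. Since $V$ only shrinks, a narrow block stays narrow.

We always have $z^\star\in V$. So, conditioned on the past, a blind round is a hit with probability at least
\begin{equation}\label{eq:hit}
\frac1{4q}\ \text{ always},\qquad \frac1{4\ell}\ \text{ if its block is narrow},\qquad \frac1{4n}\ \text{ if the preceding chunk is skewed}.
\end{equation}

We first account for all mistakes other than those in useful blind rounds.

\begin{lemma}\label{lem:accounting}
The expected number of mistakes of $\Decode$ is at most $qs+7nq+\Ex[B]$, where $B$ is the number of useful blind rounds.
\end{lemma}

\begin{proof}
In an informed round of block $i$, every $z\in V$ has $z_i=z_i^\star$, so $h_z(x)$ takes at most two values. A mistake therefore at least halves $V$. Hence there are at most $\log_2q^q=qs$ mistakes in informed rounds.

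It remains to show that each block has at most $7n$ blind rounds that are not useful, in expectation. The blind rounds form an initial segment of the rounds of the block. Suppose that this segment meets chunks $1,\dots,c$. Chunks $1$, $c-1$ and $c$ contribute at most $3n$ rounds. Any other chunk among these that is not useful is skewed, and is followed by a complete chunk of $n$ blind rounds. So the remaining contribution is at most the number of blind rounds whose preceding chunk is skewed. By \eqref{eq:hit}, each such round ends the segment with probability at least $1/(4n)$, so their expected number is at most $4n$.
\end{proof}

The chain reaction alternates between two steps. The first is that reading makes other blocks narrow.

\begin{lemma}\label{lem:decode}
Let $I$ be a $j$-interval with $j<s$. Once $2^j$ useful chunks from the blocks of $I$ have been read, every block in $N(I)$ is narrow.
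\end{lemma}

\begin{proof}
Let $A$ be the set of instances $(i,u)$ in these chunks with $\sigma(z_i^\star,u)=j$. None of the chunks is skewed and the instances are distinct, so $|A|\ge4s2^j$.

In an informed round at most two labels are possible and one of them is predicted, so the feedback identifies the label. Hence every $z\in V$ has $h_z(i,u)=h_{z^\star}(i,u)$ for all $(i,u)\in A$. The first coordinate gives $z_i=z_i^\star$, so both concepts use the code $C_I$ at $(i,u)$. The second coordinate then gives $C_I(z|_{N(I)})|_A=C_I(z^\star|_{N(I)})|_A$. By Lemma~\ref{lem:code}, $z|_{N(I)}$ takes at most $\ell$ values as $z$ ranges over $V$.
\end{proof}

The second step is that a narrow block soon gets a hit. Let $F$ be the event that some block, while narrow, has $n$ blind rounds that are all mistakes. By \eqref{eq:hit} and a union bound,
\begin{equation}\label{eq:fail}
\Pr[F]\le q\,e^{-n/(4\ell)}=q\,e^{-2s}\le1/q.
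\end{equation}
If $F$ does not occur, then after a block becomes narrow, only its next $n$ rounds can be blind.

\subsection{Increasing instances}

\begin{lemma}\label{lem:increasing}
If the instances are increasing, then $\Ex[B]\le4nq+5q$.
\end{lemma}

\begin{proof}
The chunks now appear one after another. Call a useful chunk $\gamma$ in block $a$ \emph{good} if, for every $b$ with $a<b\le q$, at least $4(b-a)$ useful chunks come after $\gamma$ in blocks $a,\dots,b-1$.

\paragraph{At most $4q$ useful chunks are not good.}
Take the earliest useful chunk that is not good. Let $a$ be its block, and let $b$ violate the condition. This chunk and the later useful chunks in blocks $a,\dots,b-1$ number at most $4(b-a)$. Set them aside and repeat from block $b$. The ranges $\{a,\dots,b-1\}$ obtained in this way are disjoint, so at most $4q$ chunks are set aside.

\paragraph{A good chunk starts a chain reaction.}
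Let $\gamma$ be a good chunk in block $a$. Suppose that block $a$ has had a hit by the end of $\gamma$, and that $F$ does not occur. We claim that every useful chunk after $\gamma$ is read. This is clear in block $a$. Let $b>a$, and assume the claim for blocks $a,\dots,b-1$.

Let $j^\star\le s$ be the least non-negative integer with $2^{j^\star}\ge b-a$, so that $\sum_{j\le j^\star}2^j<4(b-a)$. Let $J_j$ be the $j$-interval immediately preceding $I_j(b)$, if there is one. The intervals $J_j$ with $j\le j^\star$ cover $\{a,\dots,b-1\}$. To see this, take $i$ in this range, and let $j\le j^\star$ be largest with $I_j(i)\ne I_j(b)$. If $j<j^\star$, these two intervals are the halves of one $(j+1)$-interval. If $j=j^\star$, they are adjacent because $b-i\le2^j$. In both cases $i\in J_j$.

Since $\gamma$ is good, at least $4(b-a)$ useful chunks in blocks $a,\dots,b-1$ are read before block $b$ begins. So for some $j\le j^\star$, at least $2^j$ of them lie in the blocks of $J_j$. As $b\in N(J_j)$, Lemma~\ref{lem:decode} shows that block $b$ is narrow before it begins. Its blind rounds therefore lie in its first chunk, and all its useful chunks are read. This proves the claim.

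\paragraph{Counting.}
Useful chunks that are not good contribute at most $4nq$ to $B$. Go through the rounds of the good chunks in order, and stop at the first one that is informed or is a hit. The set of these rounds is fixed in advance, so by \eqref{eq:hit} we meet at most $4q$ blind rounds in expectation. After we stop, no useful round is blind unless $F$ occurs. By \eqref{eq:fail}, the event $F$ contributes at most $q^2\Pr[F]\le q$.
\end{proof}

\subsection{Distinct instances in any order}

In an arbitrary order, the chain reaction proceeds from a block to the $1$-interval containing it, then to the $2$-interval, and so on. We reserve rounds for each of these $s$ stages, which costs another factor of $s$.

\begin{lemma}\label{lem:distinct}
If the instances are distinct, then $\Ex[B]\le4nqs+8qs+nq+q+1$.
\end{lemma}

\begin{proof}
Let $R=4nqs+8qs$. We may assume that there are at least $R$ useful rounds. We assign a \emph{deadline} $\tau(I)$ to each interval, from the top down. Let $\tau([q])$ be the time of the $R$'th useful round. Now let $I$ be a $j$-interval with $j<s$, and let $I'$ be the $(j+1)$-interval containing it. Let $\tau(I)$ be the largest $t\ge0$ such that the rounds $t+1,\dots,\tau(I')$ include $4n2^j$ useful rounds from the blocks of $I$. If there is no such $t$, let $\tau(I)=0$. We call the rounds $\tau(I)+1,\dots,\tau(I')$ the \emph{window} of $I$. It contains at most $4n2^j$ useful rounds from the blocks of $I$, and exactly that many if $\tau(I)\ge1$.

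Call a useful round $t$ in block $i$ \emph{early} if $t\le\tau(\{i\})$. If one of the first $R$ useful rounds is in block $i$ and is not early, then it lies in the window of $I_j(i)$ for some $j<s$. There are at most $\sum_{j<s}(q/2^j)\cdot4n2^j=4nqs$ such rounds. Hence at least $8qs$ rounds are early, and they are fixed in advance. By \eqref{eq:hit}, the probability that all early rounds are blind mistakes is at most $e^{-8qs/(4q)}\le q^{-2}$.

Suppose that some early round, in block $i$, is informed or is a hit, and that $F$ does not occur. We show by induction on $j$ that all blocks of $I_j(i)$ are narrow at the end of round $\tau(I_j(i))$. Note that all these deadlines are positive. For $j=0$, the hit gives $V_i=\{z_i^\star\}$.

Assume the statement for $I=I_j(i)$ with $j<s$, and consider the rounds of one block of $I$ inside the window of $I$. All but the first $n$ are informed. Of the rest, all but at most $2n$ lie in chunks that are wholly contained in the rest. Summing over the $2^j$ blocks, at least $4n2^j-3n2^j$ useful rounds from $I$ lie in chunks that are read by the end of the window. So at least $2^j$ useful chunks are read, and by Lemma~\ref{lem:decode} the other half of $I_{j+1}(i)$ is narrow by then. This completes the induction.

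Thus all blocks are narrow after the $R$'th useful round, and at most $nq$ later rounds are blind. We conclude that $\Ex[B]\le R+nq+q^2(q^{-2}+\Pr[F])$, and \eqref{eq:fail} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Item~\ref{itm:com} is Lemma~\ref{lem:committed}. For Item~\ref{itm:inc}, Lemmas~\ref{lem:accounting} and~\ref{lem:increasing} bound the expected number of mistakes by $440qs^2+qs+5q\le450qs^2$. For Item~\ref{itm:dist}, Lemmas~\ref{lem:accounting} and~\ref{lem:distinct} bound it by $160qs^3+320qs^2+9qs+q+1$, which is at most $270qs^3$ since $s\ge3$.
\end{proof}

\begin{remark}[Repeated instances]
The ban on repetitions is needed in this example. An oblivious adversary that presents $(i,1)$ for $q$ consecutive rounds, for each $i$ in turn, forces $q^2/8$ mistakes. The proof of Lemma~\ref{lem:committed} applies with $M_i$ counting the mistakes before the first hit in block $i$, since that hit determines the rest of the feedback in the block. So Theorem~\ref{thm:example} makes no claim about the question of \cite{FHMM} on adaptivity for unrestricted concept classes.
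\end{remark}

\subsection{Proofs of the technical lemmas}\label{sec:technical}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Choose all bits of all codewords independently and uniformly. Let $a=4s2^j$; it suffices to treat sets $A$ of size exactly $a$. There are at most $q^{2a}=2^{2sa}$ such sets, and at most $q^{2^{j+1}}=2^{a/2}$ messages. The codewords of $\ell+1$ given distinct messages agree on a given $A$ with probability $2^{-\ell a}$. So the property fails with probability at most
\[
2^{2sa}\cdot2^{(\ell+1)a/2}\cdot2^{-\ell a}=2^{a(1-s)/2}<1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:selector}]
Choose the values of $\sigma$ independently and uniformly. For fixed $U,w,j$, the number of $u\in U$ with $\sigma(w,u)=j$ is binomial with mean $40s$. By Chernoff's bound, it is at most $20s$ with probability at most $e^{-5s}$. Hence $\Pr[w\in K(U)]\le se^{-5s}\le q^{-3}$, and for fixed $U$ these events are independent over $w$. A union bound over $U$ and over sets of $n$ keys shows that the property fails with probability at most $q^n\cdot q^n\cdot q^{-3n}<1$.
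\end{proof}

\section{The split dimension}\label{sec:split}

This section develops the tools shared by Theorems~\ref{thm:intro-limit} and~\ref{thm:intro-det}.

A \emph{split tree} is a complete binary tree in which every internal node carries an instance, and its two outgoing edges carry complementary subsets of $\cY$. A pattern class $\cQ$ \emph{shatters} a split tree of depth $d$ if the following holds for every root-to-leaf path. If the path has instances $x_1,\dots,x_d$ and sets $Y_1,\dots,Y_d$, then $\cQ$ contains a pattern $(x_1,y_1),\dots,(x_d,y_d)$ with $y_t\in Y_t$ for all $t$. The \emph{split dimension} $\SD(\cQ)\ge0$ is the supremum of the depths of shattered trees. We put $\SD(\emptyset)=-1$.

\subsection{A lower bound for randomized learners}

The labels along a path may depend on the entire path, so the feedback can reveal where the path goes later. For this reason we count transcripts rather than argue round by round.

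\begin{lemma}\label{lem:split-lower}
Every pattern class $\cP$ satisfies $\optobl(\cP)\ge\frac29\SD(\cP)$.
\end{lemma}

\begin{proof}
Take a shattered tree of depth $d$, and fix a witnessing pattern for each path $b\in\{0,1\}^d$. The adversary plays the pattern of a uniformly random path. Fix a deterministic learner, and let $M(b)$ be its number of mistakes. Encode $b$ by the word in $\{*,0,1\}^d$ whose $t$'th letter is $*$ if round $t$ is a hit, and $b_t$ otherwise.

The word determines $b$. Indeed, suppose that $b_1,\dots,b_{t-1}$ are known. Then so are $x_1,\dots,x_t$ and the earlier feedback, and hence so is $\hat y_t$. If the $t$'th letter is $*$, then the path takes the edge whose set contains $\hat y_t$. Otherwise the letter is $b_t$. Therefore
\[
6^{-\Ex[M]}\le2^{-d}\sum_b6^{-M(b)}\le2^{-d}\Bigl(1+\frac26\Bigr)^d=\Bigl(\frac23\Bigr)^d,
\]
and $\Ex[M]\ge d\ln(3/2)/\ln6\ge2d/9$.
\end{proof}

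In particular, Theorems~\ref{thm:intro-limit} and~\ref{thm:intro-det} are trivial when $\SD(\cP)=\infty$. From now on we assume that $\SD(\cP)$ is finite.

\subsection{Two children suffice}

For $x\in\cX$ and $Y\subseteq\cY$, let
\[
\cQ_{x\to Y}=\{p:(x,y)\circ p\in\cQ\text{ for some }y\in Y\}.
\]
This set is either empty or a pattern class.

\begin{lemma}\label{lem:three}
Let $\cQ$ be a pattern class with $\SD(\cQ)=d<\infty$, and let $x\in\cX$. There is a partition $\cY=\{y\}\cup Y^0\cup Y^1$, with $Y^0$ and $Y^1$ possibly empty, such that $\SD(\cQ_{x\to Y^a})\le d-1$ for $a=0,1$.
\end{lemma}

\begin{proof}
Call $Y$ \emph{heavy} if $\SD(\cQ_{x\to Y})\ge d$. The empty set is not heavy. A set and its complement are not both heavy, since otherwise joining their trees under a root carrying $x$ would give a tree of depth $d+1$ shattered by $\cQ$.

If no set is heavy, any partition works. Otherwise, let $Y$ be an inclusion-minimal heavy set and pick $y\in Y$. Then neither $Y^0=Y\setminus\{y\}$ nor $Y^1=\cY\setminus Y$ is heavy.
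\end{proof}

\subsection{A voting learner}

An \emph{expert} $e$ consists of a pattern class $\cQ_e$, a depth $d_e$ and a weight $w_e>0$. In round $t$ we apply Lemma~\ref{lem:three} to $\cQ_e$ and $x_t$, making its choices by a fixed rule. The expert \emph{votes} for the resulting label $y$. Its \emph{children} in this round have depth $d_e+1$, and their classes are those among $(\cQ_e)_{x_t\to Y^0}$ and $(\cQ_e)_{x_t\to Y^1}$ that are non-empty. The learner in Figure~\ref{fig:split} maintains a finite pool of experts. By induction, every expert in the pool has $0\le\SD(\cQ_e)\le\SD(\cP)-d_e$, so $d_e\le\SD(\cP)$.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}$\Split$\end{center}
\textbf{Input:} a pattern class $\cP$ and parameters $\theta,\eta\in(0,1)$.\\
\textbf{Initialize:} a single expert, with class $\cP$, depth $0$ and weight $1$.

\medskip
\textbf{For $t=1,2,\dots$:} receive $x_t$, collect the votes, and let $W$ be the total weight.
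\begin{enumerate}
\item \textbf{Plurality round.} If some label has weight at least $\theta W$, predict the first such label.
\begin{enumerate}[(a)]
\item On a hit, change nothing.
\item On a mistake, replace each expert $e$ that voted for $\hat y_t$ by its children, each with weight $w_e/4$.
\end{enumerate}
\item \textbf{Uniform round.} Otherwise, predict uniformly from $\cY$.
\begin{enumerate}[(a)]
\item On a hit, divide the weight of each expert that voted for $\hat y_t$ by $\theta$.
\item On a mistake, keep every expert $e$ and add its children, each with weight $\eta w_e$.
\end{enumerate}
\end{enumerate}
\end{tcolorbox}
\caption{The learner $\Split$. With $\theta=1/k$ it is deterministic.}
\label{fig:split}
\end{figure}

Suppose that the examples $(x_t,y_t)$ played so far form a pattern in $\cP$. We define \emph{faithful} experts recursively. The initial expert is faithful. A child created in round $t$ from the set $Y^a$ is faithful if its parent is faithful and $y_t\in Y^a$.

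\begin{lemma}\label{lem:faithful}
A faithful expert whose vote in round $t$ differs from $y_t$ has a faithful child in that round.
\end{lemma}

\begin{proof}
We have $y_t\in Y^a$ for some $a$, and we need the corresponding class to be non-empty. Let $t_1<\dots<t_d<t$ be the rounds in which the expert and its ancestors, other than the initial expert, were created. The pattern $(x_{t_1},y_{t_1}),\dots,(x_{t_d},y_{t_d}),(x_t,y_t)$ is a subsequence of the input, so it belongs to $\cP$. By faithfulness, its labels lie in the successive sets that define the class. Hence the class contains the empty pattern.
\end{proof}

For a constant $c\ge4$, used only in the analysis, define
\[
Z=\sum_{e\text{ faithful}}w_e\,c^{d_e},\qquad \Phi=\ln(Z/W).
\]
Initially $\Phi=0$. Since depths are at most $\SD(\cP)$, at all times
\begin{equation}\label{eq:cap}
\Phi\le\SD(\cP)\ln c.
\end{equation}

\begin{lemma}\label{lem:plurality}
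In a plurality round, a hit leaves $\Phi$ unchanged and a mistake increases it by at least $\theta/2$.
\end{lemma}

\begin{proof}
On a mistake, experts of total weight at least $\theta W$ are replaced by children of at most half that weight. So $W$ is multiplied by at most $1-\theta/2\le e^{-\theta/2}$. By Lemma~\ref{lem:faithful}, each replaced faithful expert $e$ leaves a faithful child, which contributes $(w_e/4)c^{d_e+1}\ge w_ec^{d_e}$. So $Z$ does not decrease.
\end{proof}

\section{The role of randomness}\label{sec:randomness}

We now combine the results of Section~\ref{sec:split} to determine the price of determinism.

\begin{proof}[Proof of Theorem~\ref{thm:intro-det}]
Run $\Split$ with $\theta=1/k$ on any pattern in $\cP$. Every round is a plurality round, so the learner is deterministic. Take $c=4$. By Lemma~\ref{lem:plurality} and \eqref{eq:cap}, the number of mistakes is at most $2k\ln4\cdot\SD(\cP)$. By Lemma~\ref{lem:split-lower},
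\[
\optdet(\cP)\le 9\ln4\cdot k\cdot\optobl(\cP)\le13\,k\cdot\optobl(\cP).\qedhere
\]
\end{proof}

\section{The role of commitment}\label{sec:commitment}

In this section we prove Theorem~\ref{thm:intro-limit}. Let $k\ge256$ and $\lambda=(\ln k)/k$. We use $\Split$ and its potential with
\[
\theta=1/\sqrt k,\qquad\eta=\lambda/16,\qquad c=32.
\]

\begin{lemma}\label{lem:uniform}
Against a committed adversary, a uniform round increases $\Phi$ by at least $\lambda/4$ in expectation, conditioned on the past and on $(x_t,y_t)$.
\end{lemma}

\begin{proof}
Let $f\in[0,1]$ be the fraction of $Z$ contributed by experts that vote for $y_t$. This is where commitment is used: the labels $y_1,\dots,y_t$, and with them $f$, are fixed before $\hat y_t$ is drawn.

With probability $1/k$ the round is a hit. The voters for $y_t$ have weight less than $\theta W$, so $W$ at most doubles. The quantity $Z$ is multiplied by $1-f+f\sqrt k$, which is at least $k^{f/2}$ by the weighted AM--GM inequality. So $\Phi$ changes by at least $(f/2)\ln k-\ln2$.

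Otherwise the round is a mistake, and $W$ is multiplied by at most $1+2\eta=1+\lambda/8$. By Lemma~\ref{lem:faithful}, $Z$ is multiplied by at least $1+c\eta(1-f)=1+2\lambda(1-f)$. We have $2\lambda\le1$, and $\ln(1+a)\ge a/2$ for $a\in[0,1]$. So $\Phi$ changes by at least $\lambda(1-f)-\lambda/8$.

A mistake has probability between $1/2$ and $1$. The expected change is therefore at least
\[
\frac{\lambda f}2-\frac{\ln2}k+\frac{\lambda(1-f)}2-\frac\lambda8=\frac{3\lambda}8-\frac{\ln2}k\ge\frac\lambda4,
\]
where the last step uses $\ln k\ge8\ln2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro-limit}]
For $k<256$ we have $13\le75/\ln k$, and the claim follows from Theorem~\ref{thm:intro-det} and \eqref{eq:chain}.

Let $k\ge256$. Since $\ln k\le2\sqrt k$, we have $\theta/2\ge\lambda/4$. By Lemmas~\ref{lem:plurality} and~\ref{lem:uniform}, in every round the conditional expected increase of $\Phi$ is at least $\lambda/4$ times the conditional probability of a mistake. Sum over the first $T$ rounds and apply \eqref{eq:cap}. The expected number of mistakes in these rounds is at most $4\ln32\cdot\SD(\cP)/\lambda$, for every $T$. By Lemma~\ref{lem:split-lower},
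\[
\optcom(\cP)\le18\ln32\cdot\frac{k}{\ln k}\cdot\optobl(\cP)\le\frac{63\,k}{\ln k}\cdot\optobl(\cP).\qedhere
\]
\end{proof}

\section{Open questions and future work}

\paragraph{The remaining logarithm.}
The worst-case ratio $\optcom/\optobl$ lies between $\Omega(k/\log^2k)$ and $O(k/\log k)$. In our example, one logarithm is the length of a key, and the other comes from dividing the extra bits among $\log k$ scales. Is some loss of the second kind unavoidable?

\paragraph{The leading constant for determinism.}
For $k=2$ the worst-case ratio $\optdet/\optobl$ is $2$. We have not optimized the constant in Theorem~\ref{thm:intro-det}. What is the best constant as $k\to\infty$?

\paragraph{An efficient separation.}
Our class is obtained by the probabilistic method, and $\Decode$ keeps a version space of exponential size. It would be interesting to find an explicit class with a similar gap, together with a learner that runs in time polynomial in $k$.

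\begin{thebibliography}{ABELS96}

\bibitem[ABELS96]{ABELS}
Andres Albanese, Johannes Bl\"omer, Jeff Edmonds, Michael Luby, and Madhu Sudan.
Priority encoding transmission.
\emph{IEEE Transactions on Information Theory}, 42(6):1737--1744, 1996.

\bibitem[ACFS02]{ACFS}
Peter Auer, Nicol\`o Cesa-Bianchi, Yoav Freund, and Robert~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[ADT12]{ADT}
Raman Arora, Ofer Dekel, and Ambuj Tewari.
Online bandit learning against an adaptive adversary: from regret to policy regret.
In \emph{ICML}, 2012.

\bibitem[AL99]{AL}
Peter Auer and Philip~M. Long.
Structural results about on-line learning models with and without queries.
\emph{Machine Learning}, 36:147--181, 1999.

\bibitem[BCHL95]{BCHL}
Shai Ben-David, Nicol\`o Cesa-Bianchi, David Haussler, and Philip~M. Long.
Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions.
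\emph{Journal of Computer and System Sciences}, 50(1):74--86, 1995.

\bibitem[BGS21]{BGS}
Mark Bun, Marco Gaboardi, and Satchit Sivakumar.
Multiclass versus binary differentially private PAC learning.
In \emph{NeurIPS}, 2021. arXiv:2107.10870.

\bibitem[CDS13]{CDS}
Nicol\`o Cesa-Bianchi, Ofer Dekel, and Ohad Shamir.
Online learning with switching costs and other adaptive adversaries.
In \emph{NIPS}, 2013.

\bibitem[CIM25]{CIM}
Zachary Chase, Shinji Ito, and Idan Mehalel.
A tight lower bound for non-stochastic multi-armed bandits with expert advice.
arXiv:2511.00257, 2025.

\bibitem[DH13]{DH}
Amit Daniely and Tom Helbertal.
The price of bandit information in multiclass online classification.
In \emph{COLT}, pages 93--104, 2013.

\bibitem[DSBS15]{DSBS}
Amit Daniely, Sivan Sabato, Shai Ben-David, and Shai Shalev-Shwartz.
Multiclass learnability and the ERM principle.
\emph{Journal of Machine Learning Research}, 16:2377--2404, 2015.

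\bibitem[EL75]{EL}
Paul Erd\H{o}s and L\'aszl\'o Lov\'asz.
Problems and results on 3-chromatic hypergraphs and some related questions.
In \emph{Infinite and Finite Sets}, pages 609--627. North-Holland, 1975.

\bibitem[FHMM24]{FHMM}
Yuval Filmus, Steve Hanneke, Idan Mehalel, and Shay Moran.
Bandit-feedback online multiclass classification: variants and tradeoffs.
In \emph{NeurIPS}, 2024. Numbering follows arXiv:2402.07453.

\bibitem[Gen21]{Geneson}
Jesse Geneson.
A note on the price of bandit feedback for mistake-bounded online learning.
\emph{Theoretical Computer Science}, 874:42--45, 2021.

\bibitem[Gur03]{Guruswami}
Venkatesan Guruswami.
List decoding from erasures: bounds and code constructions.
\emph{IEEE Transactions on Information Theory}, 49(11):2826--2833, 2003.

\bibitem[Lon20]{Long}
Philip~M. Long.
New bounds on the price of bandit feedback for mistake-bounded online multiclass learning.
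\emph{Theoretical Computer Science}, 808:159--163, 2020.

\bibitem[LW94]{LW}
Nick Littlestone and Manfred~K. Warmuth.
The weighted majority algorithm.
\emph{Information and Computation}, 108(2):212--261, 1994.

\bibitem[SFLT26]{SFLT}
Shihao Shao, Cong Fang, Zhouchen Lin, and Dacheng Tao.
Partial feedback online learning.
arXiv:2601.21462, 2026.

\bibitem[Zuc97]{Zuckerman}
David Zuckerman.
Randomness-optimal oblivious sampling.
\emph{Random Structures \& Algorithms}, 11(4):345--367, 1997.

\end{thebibliography}

\end{document}
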